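\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{A Polynomial-Time Lower Bound on Pliable Index Coding That Can Exceed the Decoding-Chain Bound by a Factor of Order $\log^2 n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pliable index coding (PICOD), a server broadcasts to $n$ clients, each of which knows some of its messages and must decode one further message, whose index is fixed by the scheme. Let $\beta$ be the optimal length of a zero-error, possibly nonlinear, scheme. Sowjanya and Krishnan showed that $\beta\ge\tau_2\ge\tau_1\ge\eta$, where $\tau_1,\tau_2$ are the decoding-chain bounds of Ong et al.\ and $\eta$ is the nesting number. They left open whether nesting can give bounds beyond $\tau_2$. We extend the nesting bound to a family of entropy inequalities, and obtain bounds $\beta\ge\eta_n\ge\dots\ge\eta_0\ge\tau_1=\eta$ with $\eta_n\ge\tau_2$. The bound $\eta_0$ is computable in polynomial time. For all large $n$, we construct problems with at most $n$ clients for which $\eta=1$ and $\tau_2=2$, but $\eta_0=\Omega(\log^2 n)$. No converse can exceed $\tau_2$ by a factor of larger order. On some other problems $\eta_0$ is smaller than $\tau_2$; unless $\mathrm{P}=\mathrm{NP}$, this happens for every polynomial-time converse.
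\end{abstract}

\section{Introduction}

\textit{Pliable index coding} (PICOD) was proposed by Brahma and Fragouli \cite{BF} as a relaxation of index coding \cite{BK}. A server holds $m$ messages and has a noiseless broadcast link to $n$ clients. Every client already knows some of the messages, and the others form its \textit{request set}. A client is satisfied once it decodes any one message of its request set. A problem is described by a hypergraph $\ch$, and $\beta(\ch)$ denotes the least number of transmissions that satisfy all clients.

Finding an optimal scheme is NP-hard \cite{BF}. Song and Fragouli \cite{SF} gave a polynomial-time construction of length $O(\log^2 n)$, along with problems on which linear schemes need $\Omega(\log n)$ transmissions. Other constructions use conflict-free colorings \cite{KMK} or the maximum degree of the hypergraph \cite{SSK}.

On the converse side, Liu and Tuninetti \cite{LT} solved several symmetric classes. For arbitrary problems, Ong et al.\ obtained the decoding-chain bound $\tau_1$ \cite{OVK} and its refinement $\tau_2$ \cite{OVKS,OVSK}. Both are defined by a minimum over all assignments of demands to clients. Sowjanya and Krishnan \cite{SK} introduced the \textit{nesting number} $\eta$, which involves no such minimum. Their main result \cite[Theorem 1]{SK} reads
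\begin{equation}\label{eq:old}
\beta(\ch)\ge\tau_2(\ch)\ge\tau_1(\ch)\ge\eta(\ch).
\end{equation}
They gave a polynomial-time procedure that bounds $\eta$ from below, and proposed as future work to refine nesting so that it yields bounds tighter than $\tau_2$. To our knowledge, $\tau_2$ is still the strongest published converse designed for general PICOD problems.

This paper gives such a refinement, with the following results.
\begin{itemize}[leftmargin=*]
\item We define lower bounds $\eta_0\le\eta_1\le\dots\le\eta_n$ on $\beta$. The first is computable in polynomial time and is always at least $\tau_1$. The last is always at least $\tau_2$. We also show that $\tau_1=\eta$, and compute this number exactly (Theorem~\ref{thm:main} and Lemma~\ref{lem:dp}).
\item For all large $n$, there are explicit problems with at most $n$ clients on which all three lower bounds in \eqref{eq:old} are at most $2$, while $\eta_0=\Omega(\log^2 n)$ (Theorem~\ref{thm:gap}). In particular, $\beta$ is not bounded by any function of $\tau_2$.
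\item In this separation, neither the value $2$ nor the order $\log^2 n$ can be improved. Also, no polynomial-time converse is at least $\tau_2$ on every problem, unless $\mathrm{P}=\mathrm{NP}$ (Lemma~\ref{lem:one} and Corollary~\ref{cor:limits}).
\end{itemize}

Apart from \cite{SK}, the closest work is that of Blasiak, Kleinberg and Lubetzky \cite{BKL1,BKL2} on ordinary index coding. We take from them the idea of a linear program over entropies, and the use of submodularity to pass the acyclic-subgraph bound. They obtained a polynomial gap over that bound, on instances where the bound itself grows polynomially. Their program can be applied to PICOD by minimizing over all demand assignments (see \cite[Eq.~(4)]{OVSK}), which means solving exponentially many programs of exponential size. We use only Shannon-type inequalities and do not claim to exceed that exhaustive procedure. Our nesting inequality holds for all demand assignments at once, and $\eta_0$ comes from a single program of polynomial size.

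Section~\ref{sec:model} fixes the model. Subsection~\ref{sub:old} recalls the earlier converses, and Subsection~\ref{sub:new} presents the new ones. Their computation is treated in Subsection~\ref{sub:alg}, and the comparison with $\tau_2$ in Subsection~\ref{sub:use}. Section~\ref{sec:end} lists some open questions. Complete proofs are in the appendices.

\textit{Notation:} We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$, and abbreviate $X\setminus\{j\}$ to $X\setminus j$. The field of size $q$ is $\mathbb F_q$, and $\log$ is to base $2$. If all members of a family $\mc C$ meet a set $W$, the \textit{trace} of $\mc C$ on $W$ is $\mc C|_W=\{R\cap W:R\in\mc C\}$.

\section{System Model and Its Hypergraph}\label{sec:model}

The messages are $b_1,\dots,b_m\in\mathbb F_q$, and $b_X=(b_j:j\in X)$. A client with side-information set $S\subsetneq[m]$ has request set $R=[m]\setminus S$. We identify a client with its request set. A problem is thus a hypergraph $\ch=([m],\cR)$ with $n\ge1$ distinct nonempty edges. The edges used in \cite{SK} are the complements of ours.

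A \textit{decoding choice} is a map $D$ with $D(R)\in R$ for all $R\in\cR$. A scheme of length $\ell$ consists of a decoding choice $D$ and a broadcast $Y=E(b_{[m]})\in\mathbb F_q^\ell$ such that, for each $R\in\cR$, the message $b_{D(R)}$ is a function of $Y$ and $b_{[m]\setminus R}$. The encoder $E$ need not be linear. As in \cite{OVSK,SK}, the map $D$ does not depend on the values of the messages. The least $\ell$, over all $q$ and all schemes, is $\beta(\ch)$.

\section{Lower Bounds on $\beta(\ch)$ Based on Nesting and Submodularity}

\subsection{The converses from \cite{OVK,OVKS,SK}}\label{sub:old}

Fix a decoding choice $D$. A \textit{decoding chain} lists the message indices one by one. We describe it through the set $X$ of indices not yet listed. It starts at $X=[m]$ and removes one index per step until $X=\emptyset$, by the following rules.
\begin{enumerate}[label=(\alph*),leftmargin=*]
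\item If $X\in\cR$, then $D(X)$ is removed.
\item If $X\notin\cR$, any index of $X$ may be removed. Such an index is \textit{skipped}.
\item If $X\notin\cR$ and some $R\in\cR$ has $D(R)\in X\subseteq R$, then $D(R)$ may be removed instead, without being skipped.
\end{enumerate}
The bound $\tau_2(\ch)$ is the minimum over $D$ of the largest number of non-skipped indices in a chain. The bound $\tau_1(\ch)$ is defined in the same way, with rule (c) disallowed.

Call a sequence of clients $R_1,\dots,R_a$ \textit{$D$-acyclic} if $D(R_{i'})\in R_i\setminus D(R_i)$ whenever $i<i'$. The next lemma restates $\tau_2$ in terms of the acyclic-subgraph bound of \cite{NTZ}, from which it was derived in \cite{OVKS,OVSK}.

\begin{lemma}\label{lem:acyclic}
The number $\tau_2(\ch)$ is the minimum over $D$ of the largest length of a $D$-acyclic sequence.
\end{lemma}

\begin{definition}[\cite{SK}, in terms of request sets]\label{def:nest}
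Let $\cR$ be a family of nonempty sets. A \textit{nested collection} of length $L$ is a list of nonempty subfamilies $\cR_1,\dots,\cR_L\subseteq\cR$, not necessarily disjoint, such that for all $i<L$, $R\in\cR_i$ and $j\in R$, some $R'\in\cR_{i+1}$ satisfies $R'\subseteq R\setminus j$. The \textit{nesting number} $\eta(\cR)$ is the largest such $L$, and is $0$ for the empty family. We put $\eta(\ch)=\eta(\cR)$.
\end{definition}

\subsection{A lower bound via nested collections of traces}\label{sub:new}

Take a scheme of length $\ell$, with independent uniform messages and entropies in base $q$. Define
\begin{equation}\label{eq:f}
f(X)=H\bigl(Y\mid b_{[m]\setminus X}\bigr),\qquad X\subseteq[m].
\end{equation}
Request sets that form no long nested collection may form one after they are restricted to a set $W$. This does not bound $\ell$ directly, because clients may decode outside $W$. The following \textit{nesting inequality} accounts for such clients.

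\begin{lemma}\label{lem:ineq}
Let $W\subseteq[m]$, and let $\mc C\subseteq\cR$ be a family whose members all meet $W$. For every scheme,
\begin{equation}\label{eq:nest}
f(W)+\sum_{R\in\mc C}\bigl(f(R)-f(R\cap W)\bigr)\ \ge\ \eta(\mc C|_W).
\end{equation}
\end{lemma}

The case $W=[m]$, $\mc C=\cR$ gives $\ell\ge\eta(\ch)$. Inequality \eqref{eq:nest} is linear in $f$ and does not involve $D$. Many instances of it can therefore be combined in one linear program. Let
\begin{align*}
\mc X_0&=\{\emptyset,[m]\}\cup\cR\cup\{R\setminus j: R\in\cR,\ j\in R\},\\
\mc X&=\{A\cup A',\ A\cap A' : A,A'\in\mc X_0\}.
\end{align*}

\begin{definition}\label{def:lp}
The \textit{entropic nesting number} $\eta_0(\ch)$ is the ceiling of the minimum of $g([m])$ over all $g:\mc X\to\mathbb R$ that satisfy $g(\emptyset)=0$ and the following constraints.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $g(X)+g(X')\ge g(Z)+g(Z')$ for all $X,X',Z,Z'\in\mc X$ with $Z\subseteq X\cup X'$ and $Z'\subseteq X\cap X'$.
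\item $\sum_{j\in R}\bigl(g(R)-g(R\setminus j)\bigr)\ge1$ for all $R\in\cR$.
\item Inequality \eqref{eq:nest} holds with $g$ in place of $f$, for all $V,W\in\mc X_0$ and $\mc C=\{R\in\cR:R\subseteq V,\ R\cap W\ne\emptyset\}$.
\end{enumerate}
For $k\in[n]$, take a set $\mc K$ of $k$ clients and a decoding choice $D$ on $\mc K$. Add all subsets of $\{D(R):R\in\mc K\}$ to $\mc X$, impose (P1) on the enlarged family, and add the constraints
\begin{enumerate}[label=(P\arabic*),start=4,leftmargin=*]
\item $g(R)-g(R\setminus D(R))\ge1$ for all $R\in\mc K$.
\end{enumerate}
If $\mathrm{opt}(\mc K,D)$ is the resulting minimum, we set $\eta_k(\ch)=\max_{\mc K}\min_D\lceil\mathrm{opt}(\mc K,D)\rceil$.
\end{definition}

Taking $X=X'=Z'$ in (P1) shows that every feasible $g$ is monotone, and hence nonnegative. Our first main result strengthens \eqref{eq:old}.

\begin{theorem}\label{thm:main}
Every PICOD problem $\ch$ with $n$ clients satisfies
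\[
\beta(\ch)\ge\eta_n(\ch)\ge\dots\ge\eta_0(\ch)\ge\tau_1(\ch)=\eta(\ch)
\qquad\text{and}\qquad \eta_n(\ch)\ge\tau_2(\ch).
\]
For each fixed $k\ge0$, the bound $\eta_k(\ch)$ is computable in time polynomial in $m$ and $n$.
\end{theorem}

Five messages are enough for $\eta_0$ to exceed $\tau_2$. The following example is a pliable version of the $5$-cycle studied in \cite{BKL1}.

\begin{example}\label{ex:five}
Index the messages by the integers modulo $5$. The $15$ request sets are $\{i\}$, $\{i,i+1\}$ and $\{i-1,i,i+1\}$, for all $i$. Let $D$ assign $i$ to each of these three sets. A $D$-acyclic sequence of length $3$ would give three pairwise adjacent vertices of the $5$-cycle, so $\tau_2\le2$. A pair and its two singletons form a nested collection of length $2$. Thus $\eta=\tau_1=\tau_2=2$.

Suppose that $g$ is feasible and has objective value at most $2$. By (P3) with $V=W$, we have $g(\{i\})\ge1$ and $g(\{i,i+1\})\ge2$. Hence $g=2$ on all request sets of size $2$ or $3$. Now (P2) for $\{i-1,i,i+1\}$ gives $g(\{i-1,i+1\})\le1$. By (P1),
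\[
2\ge g(\{4,1\})+g(\{1,3\})\ge g(\{3,4\})+g(\{1\})\ge3,
\]
which is impossible. So $\eta_0\ge3$. The transmissions $b_0+b_2$, $b_1+b_3$ and $b_4$ realize $D$. Therefore $\beta=\eta_0=3>\tau_2$. \hfill$\blacksquare$
\end{example}

\subsection{An algorithm for computing the bounds}\label{sub:alg}

The right-hand sides of (P3) are nesting numbers, so we need to compute these exactly. For $R\in\cR$ and $X\subseteq[m]$, define recursively
\begin{equation}\label{eq:dp}
\lambda(R)=1+\min_{j\in R}\rho(R\setminus j),\qquad
\rho(X)=\max\{\lambda(R):R\in\cR,\ R\subseteq X\},
\end{equation}
where the maximum of the empty set is $0$.

\begin{lemma}\label{lem:dp}
We have $\tau_1(\ch)=\eta(\ch)=\rho([m])$, and this number is computable in $O(mn^2)$ operations.
\end{lemma}

The bound $\eta_0$ is now obtained in three steps.
\begin{enumerate}[leftmargin=*]
\item List the $O(mn)$ members of $\mc X_0$ and the $O(m^2n^2)$ members of $\mc X$.
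\item For each pair $V,W\in\mc X_0$, compute the right-hand side of (P3) by Lemma~\ref{lem:dp}.
\item Solve the linear program, and round its value up.
\end{enumerate}
The program has $O(m^2n^2)$ variables and $O(m^8n^8)$ constraints, and its data are integers of size $O(m+n)$. It can therefore be solved in polynomial time \cite{Kh}. We have not tried to reduce the exponents.

\subsection{Using Theorem \ref{thm:main}: the gain over decoding chains}\label{sub:use}

\subsubsection{A separation of order $\log^2 n$}
Our second main result shows how far $\eta_0$ can exceed all the bounds in \eqref{eq:old}.

\begin{theorem}\label{thm:gap}
For every $n\ge2^{120}$, there is an explicit PICOD problem $\ch$ with at most $n$ clients and at most $n$ messages such that
\[
\eta(\ch)=\tau_1(\ch)=1,\qquad\tau_2(\ch)=2,\qquad
\beta(\ch)\ge\eta_0(\ch)\ge\Bigl(\frac{\log n}{120}\Bigr)^2 .
\]
\end{theorem}

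The construction has two steps. The first supplies a small family with a long nested collection. It resembles the adversary arguments for online set cover \cite{AABN}, where each new request also avoids the earlier choices.

\begin{lemma}\label{lem:deep}
Let $N\ge2$ be a power of two. There are a set $\Omega$ and a family $\cT$ of at most $2^{10N}$ nonempty subsets of $\Omega$, including $\Omega$ and all singletons, such that $\eta(\cT)\ge N^2$.
\end{lemma}

This alone separates nothing, since all the bounds in \eqref{eq:old} are large for $\cT$. The second step hides an arbitrary nested collection from decoding chains, at polynomial cost, while keeping it visible to $\eta_0$.

\begin{lemma}\label{lem:lift}
Let $\cT$ be a family of $n_0$ nonempty subsets of a finite set $\Omega$, including $\Omega$ and all singletons. Let $L$ be an integer with $1\le L\le\eta(\cT)$. There is a PICOD problem $\ch$ with at most $(8n_0L)^4$ messages and at most $n_0(8n_0L)^4$ clients such that
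\[
\eta(\ch)=1,\qquad\tau_2(\ch)\le2,\qquad\eta_0(\ch)\ge L.
\]
\end{lemma}

The problem in Lemma~\ref{lem:lift} consists of many overlapping copies of $\cT$. Each copy has one extra message, its \textit{centre}, which is added to all its request sets. If every client demands its centre, there is no acyclic sequence of length $3$. In a scheme shorter than $L$, nesting forces some client of every copy to decode the centre. Submodularity shows that such a scheme can deliver the centre in only a fraction of the copies.

\begin{remark}
The constraints (P3) with $V\ne W$ are needed for Theorem~\ref{thm:gap}. When $\eta(\ch)=1$, the function $g(X)=\sum_{a=1}^{|X|}1/a$ satisfies (P1), (P2), and (P3) with $V=W$. Those constraints alone thus give only $O(\log m)$.
\end{remark}

\subsubsection{Limits of any such improvement}
The next lemma is essentially known; compare the NP-hardness proof in \cite{BF} and the treatment of length one in \cite{LT}.

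\begin{lemma}\label{lem:one}
The following are equivalent: (i) $\tau_2(\ch)=1$; (ii) some $Z\subseteq[m]$ meets every request set in exactly one element; (iii) $\beta(\ch)=1$.
\end{lemma}

Hence the value $\tau_2=2$ in Theorem~\ref{thm:gap} is the smallest that allows any separation.

\begin{corollary}\label{cor:limits}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Over problems with at most $n$ clients, the largest values of $\eta_0/\tau_2$ and of $\beta/\tau_2$ are both $\Theta(\log^2 n)$.
\item Any function $\gamma$ with $\tau_2(\ch)\le\gamma(\ch)\le\beta(\ch)$ for all $\ch$ is NP-hard to compute.
\end{enumerate}
\end{corollary}

\begin{remark}
In line with part (b), $\eta_0$ can be smaller than $\tau_2$. For the request sets $\{1,2\},\{1,3\},\{2,3\}$, Lemma~\ref{lem:one} gives $\tau_2\ge2$. The function $g(X)=\min\{|X|/2,1\}$ is feasible, so $\eta_0=1$.
\end{remark}

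\section{Conclusion}\label{sec:end}

Nested collections of traces give linear entropy inequalities that hold for every decoding choice. Together with submodularity, they yield a polynomial-time converse that is never below $\tau_1=\eta$, and that on suitable problems exceeds $\tau_2$ by a factor of the largest possible order in $n$. The constants in Theorem~\ref{thm:gap} are poor, and the linear program is large. It would be useful to find smaller separating examples, a combinatorial algorithm of comparable strength, and a version for clients that demand several messages.

\appendices

\section{Proof of Lemma \ref{lem:acyclic}}

Fix $D$. A non-skipping step removes $D(R)$ from the current set $X$, for some client with $D(R)\in X\subseteq R$. All indices removed later lie in $R\setminus D(R)$. So the clients used in the non-skipping steps form a $D$-acyclic sequence.

Conversely, let $R_1,\dots,R_a$ be $D$-acyclic. Then $Z=\{D(R_1),\dots,D(R_a)\}$ has $a$ elements. We build a chain in which no element of $Z$ is skipped. If $X\in\cR$, rule (a) applies and skips nothing. If $X\notin\cR$ and $X\not\subseteq Z$, skip an element of $X\setminus Z$. If $X\notin\cR$ and $\emptyset\ne X\subseteq Z$, take the least $i$ with $D(R_i)\in X$. Acyclicity gives $X\subseteq R_i$, so rule (c) can remove $D(R_i)$. This chain has at least $a$ non-skipped indices. \qed

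\section{Proof of Lemma \ref{lem:ineq}}\label{app:ineq}

We first record the properties of $f$. Clearly $f(\emptyset)=0$ and $f([m])=H(Y)\le\ell$. Conditioning does not increase entropy, so $f$ is monotone. Since
\[
f(X)=H(Y,b_{[m]\setminus X})-(m-|X|),
\]
the submodularity of entropy makes $f$ submodular. Finally, client $R$ decodes $b_{D(R)}$, so
\begin{equation}\label{eq:dec}
f(R)-f(R\setminus D(R))=I\bigl(Y;b_{D(R)}\mid b_{[m]\setminus R}\bigr)=1.
\end{equation}

The lemma is trivial if $\mc C$ is empty. Otherwise, let $\cT_1,\dots,\cT_L$ be a nested collection in $\mc C|_W$ with $L=\eta(\mc C|_W)$, and choose $T_1\in\cT_1$. Given $T_a$, choose $R_a\in\mc C$ with $R_a\cap W=T_a$. Let $j_a=D(R_a)$ if $D(R_a)\in W$, and let $j_a$ be any element of $T_a$ otherwise. If $a<L$, choose $T_{a+1}\in\cT_{a+1}$ with $T_{a+1}\subseteq T_a\setminus j_a$. Put $T_{L+1}=\emptyset$.

Whether or not $D(R_a)$ lies in $W$, we have $T_{a+1}\subseteq R_a\setminus D(R_a)$. By \eqref{eq:dec} and monotonicity,
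\[
1\le f(R_a)-f(T_{a+1})=\bigl(f(R_a)-f(R_a\cap W)\bigr)+\bigl(f(T_a)-f(T_{a+1})\bigr).
\]
Sum over $a\in[L]$. The second terms add up to $f(T_1)\le f(W)$. The clients $R_a$ are distinct, because their traces strictly decrease. The remaining members of $\mc C$ contribute nonnegative terms to \eqref{eq:nest}, and the inequality follows. \qed

\section{Proof of Theorem \ref{thm:main}}

Take an optimal scheme, with decoding choice $D$ and function $f$. By Appendix~\ref{app:ineq}, $f$ satisfies (P1) on all subsets of $[m]$. It satisfies (P2) by \eqref{eq:dec} and monotonicity, and (P3) by Lemma~\ref{lem:ineq}. By \eqref{eq:dec}, it satisfies (P4) for the restriction of $D$ to any $\mc K$. Since $f([m])\le\beta$ and $\beta$ is an integer, $\eta_k\le\beta$ for every $k$. All the programs in Definition~\ref{def:lp} have a finite optimum: the objective is nonnegative, and sending all messages uncoded gives a feasible point for every decoding choice.

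Adding a client to $\mc K$ only adds variables and constraints, whichever message that client is assigned. Hence $\eta_{k+1}\ge\eta_k$. Constraint (P3) with $V=W=[m]$ gives $\eta_0\ge\eta$. The equality $\eta=\tau_1$ is part of Lemma~\ref{lem:dp}, which is proved independently below.

To prove $\eta_n\ge\tau_2$, let $D$ be any decoding choice on $\mc K=\cR$, and let $g$ be feasible for the corresponding program. By Lemma~\ref{lem:acyclic}, there is a $D$-acyclic sequence $R_1,\dots,R_a$ with $a\ge\tau_2$. Put $Z_i=\{D(R_i),\dots,D(R_a)\}$, $Z_{a+1}=\emptyset$ and $R_i^-=R_i\setminus D(R_i)$. Then $R_i\subseteq Z_i\cup R_i^-$ and $Z_{i+1}\subseteq Z_i\cap R_i^-$. By (P1) and (P4),
\[
g(Z_i)-g(Z_{i+1})\ge g(R_i)-g(R_i^-)\ge1 .
\]
Thus $g([m])\ge g(Z_1)\ge a\ge\tau_2$.

Subsection~\ref{sub:alg} computes $\eta_0$ in polynomial time. For $\eta_k$, one solves at most $(mn)^k$ programs of the same kind, each with at most $2^k$ extra variables. This takes polynomial time for fixed $k$. \qed

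\section{Proof of Lemma \ref{lem:dp}}

In a nested collection of length $L$, downward induction on $i$ shows that $\lambda(R)\ge L-i+1$ for all $R\in\cR_i$. So $\rho([m])\ge\eta$. Conversely, let $L=\rho([m])$ and $\cR_i=\{R:\lambda(R)\ge L-i+1\}$. These families are nonempty. If $i<L$, $R\in\cR_i$ and $j\in R$, then $\rho(R\setminus j)\ge L-i\ge1$, so $R\setminus j$ contains a member of $\cR_{i+1}$. Hence $\eta=\rho([m])$.

The function $\rho$ is monotone, and $\rho(\emptyset)=0$. Let $D(R)$ attain the minimum in \eqref{eq:dp}. Then
\[
\rho(R\setminus D(R))=\lambda(R)-1\le\rho(R)-1 .
\]
For this $D$, every use of rule (a) lowers $\rho(X)$ by at least one, and rule (b) never raises it. Thus $\tau_1\le\rho([m])$.

The reverse inequality is the last one in \eqref{eq:old}; here is a short proof. Let $\rho(X)>0$, and let $R\subseteq X$ attain the maximum in \eqref{eq:dp}. If $j\in X\setminus R$, then $\rho(X\setminus j)=\rho(X)$. If $j\in R$, then $\rho(X\setminus j)\ge\rho(R\setminus j)\ge\rho(X)-1$. When $X\notin\cR$, the set $X\setminus R$ is nonempty, and we skip one of its elements. For any $D$, this gives a chain in which $\rho$ falls only under rule (a), and by at most one each time. So $\tau_1\ge\rho([m])$.

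All inclusions between request sets can be tabulated in $O(mn^2)$ operations. Then evaluate $\lambda$ in order of increasing set size. There are at most $mn$ pairs $(R,j)$, and each value $\rho(R\setminus j)$ takes $O(n)$ operations. \qed

\section{Proof of Theorem \ref{thm:gap}}

We use Lemmas~\ref{lem:deep}--\ref{lem:one}, which are proved in the following appendices. Let $N$ be the largest power of two with $60N\le\log n$. Then $N\ge2$ and $N>(\log n)/120$. Apply Lemma~\ref{lem:lift} to the family of Lemma~\ref{lem:deep}, with $L=N^2$. The numbers of clients and messages are at most
\[
2^{10N}\bigl(8\cdot2^{10N}N^2\bigr)^4=2^{50N+12}N^8\le2^{60N}\le n,
\]
since $12+8\log N\le10N$ for $N\ge2$. We have $\eta=1$, $\tau_2\le2$ and $\eta_0\ge N^2$. Theorem~\ref{thm:main} gives $\tau_1=1$ and $\beta\ge\eta_0>1$. By Lemma~\ref{lem:one}, $\tau_2\ne1$, so $\tau_2=2$. \qed

\section{Proof of Lemma \ref{lem:deep}}

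Write $N=2^r$, where $r\ge1$, and let $\Omega=\{0,1\}^{4N}\times\{0,1\}^{4N}$. Regard the binary words of length at most $r$ as the nodes of a tree. Its root is the empty word $\epsilon$, and its $N$ leaves are the words of length $r$.

A \textit{state} $\theta$ consists of a binary word $u$ and a binary word $\sigma_w$ for every node $w$. Any of these words may be empty. For a leaf $w$, let $\pi_w$ be the concatenation of the labels $\sigma$ on the path from the root to $w$, both ends included. Define
\[
M=\sum_{w\ne\epsilon}|\sigma_w|,\qquad
\Lambda=\sum_{w\text{ a leaf}}|\pi_w|,\qquad
c(\theta)=N|u|+2M+\Lambda .
\]
Call $\theta$ \textit{admissible} if $M\le N$ and $c(\theta)<3N^2$. In that case $|u|<3N$ and $|\sigma_\epsilon|\le\Lambda/N<3N$. So every leaf has $|uw|<4N$ and $|\pi_w|\le|\sigma_\epsilon|+M<4N$. An admissible state therefore defines the nonempty set
\[
T(\theta)=\{(y,z)\in\Omega:\ \text{for some leaf $w$, $y$ begins with $uw$ and $z$ begins with $\pi_w$}\}.
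\]
We use two operations on admissible states.

\textit{Extension.} Suppose that $M<N$ and $c(\theta)+3<3N^2$, and let $(y,z)\in T(\theta)$. Exactly one leaf $w$ is such that $y$ begins with $uw$. Append to $\sigma_w$ the complement of the bit that follows $\pi_w$ in $z$. Both $M$ and $\Lambda$ grow by one. The new state $\theta'$ is admissible, $c(\theta')=c(\theta)+3$, and $T(\theta')\subseteq T(\theta)\setminus(y,z)$.

\textit{Shift.} Suppose that $M=N$. For $e\in\{0,1\}$, let $M_e$ and $\Lambda_e$ be the parts of the sums $M$ and $\Lambda$ that come from nodes beginning with $e$. Choose $e$ with $2(M_e+\Lambda_e)\le M+\Lambda$. Define $\theta'$ by
\[
u'=ue,\qquad \sigma'_\epsilon=\sigma_\epsilon\sigma_e,\qquad
\sigma'_w=\sigma_{ew}\ \ (1\le|w|<r),\qquad \sigma'_w=\epsilon\ \ (|w|=r).
\]
For every word $w$ of length $r-1$, we have $\pi'_{w0}=\pi'_{w1}=\pi_{ew}$. Hence $\Lambda'=2\Lambda_e$. Also $M'\le M_e\le N$. Using $M=N$, we get
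\[
c(\theta')\le N|u|+N+2M_e+2\Lambda_e\le N|u|+N+M+\Lambda=c(\theta).
\]
So $\theta'$ is admissible. The set $T(\theta')$ consists of those $(y,z)\in T(\theta)$ for which $y$ begins with $ue$. Each shift lengthens $u$, and $|u|$ stays below $3N$. Repeated shifting therefore ends in a state with $M<N$.

For $i\in[N^2]$, let
\[
\cT_i=\{T(\theta): M<N,\ c(\theta)\le3(i-1)\}.
\]
All the states used here are admissible. The state in which all words are empty shows that $\Omega\in\cT_i$. Let $i<N^2$, $T\in\cT_i$ and $(y,z)\in T$. One extension, followed by shifts until $M<N$, gives a member of $\cT_{i+1}$ inside $T\setminus(y,z)$. Thus $\cT_1\subseteq\dots\subseteq\cT_{N^2}$ is a nested collection.

It remains to count the admissible states with $M<N$. There are fewer than $2^{3N}$ choices for each of $u$ and $\sigma_\epsilon$. The other $2N-2$ labels have total length at most $N-1$. Their lengths can be chosen in $\binom{3N-3}{N-1}\le2^{3N-3}$ ways, and their bits in at most $2^{N-1}$ ways. Hence $|\cT_{N^2}|\le2^{10N-4}$. Let $\cT$ consist of $\cT_{N^2}$ and the $2^{8N}$ singletons. Then $|\cT|\le2^{10N}$. \qed

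\section{Proof of Lemma \ref{lem:lift}}

\textit{Step 1: The problem.} By Bertrand's postulate, there is a prime $p=2s+1$ with $4n_0L<p<8n_0L$. Since $|\Omega|\le n_0<p$, we may regard $\Omega$ as a subset of $\mathbb F_p$. The prime $p$ only serves to label the messages, and is unrelated to the alphabet size $q$.

The messages are the $p^4$ pairs $(i,x)$, where $i\in[0:p-1]$ is the \textit{layer} and $x\in\mathbb F_p^3$. For $i\in[p-1]$ and $\omega\in\Omega$, put
\[
v_{i,\omega}=(1,i,\omega)\in\mathbb F_p^3,\qquad
Q_i(x)=\{(h,x):0\le h<i\},\qquad
B_{i,\omega}(x)=\bigcup_{t=1}^{s}Q_i(x+tv_{i,\omega}).
\]
For fixed $(i,x)$, the sets $B_{i,\omega}(x)$ are nonempty. They are pairwise disjoint, because a nonzero vector $t(1,i,\omega)$ determines $\omega$. For $i\in[p-1]$, $x\in\mathbb F_p^3$ and $T\in\cT$, there is a client
\[
R(i,x,T)=\{(i,x)\}\cup B(i,x,T),\qquad\text{where}\quad B(i,x,T)=\bigcup_{\omega\in T}B_{i,\omega}(x).
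\]
We call $(i,x)$ its \textit{centre} and $B(i,x,T)$ its \textit{body}. The body lies in layers strictly below the centre. There are $(p-1)p^3n_0$ clients, so the size bounds hold.

\textit{Step 2: The earlier bounds are small.} We claim the following.
\begin{quote}
$(*)$ If $d'$ and $d''$ lie in the body of one client, then $d''$ is not in the body of a client with centre $d'$.
\end{quote}
Let the first client have centre $(i,x)$, and write $d'=(h',x')$ and $d''=(h'',x'')$. The vectors $x'-x$ and $x''-x$ lie in the subspace $\{z\in\mathbb F_p^3:z_2=iz_1\}$, and hence so does $x''-x'$. If $(*)$ failed, then $x''-x'=t(1,h',\omega)$ for some $\omega$ and some $t\ne0$. This forces $h'\equiv i\pmod p$, which contradicts $0\le h'<i<p$.

Let $D$ assign to each client its centre. In a $D$-acyclic sequence $R_1,R_2,R_3$, the messages $d'=D(R_2)$ and $d''=D(R_3)$ would violate $(*)$. So $\tau_2\le2$ by Lemma~\ref{lem:acyclic}.

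Next, two clients $R'\subseteq R$ have the same centre. Otherwise the centre of $R'$ lies in the body of $R$. The body of $R'$ is nonempty and lies in still lower layers, so it is also contained in the body of $R$. This contradicts $(*)$. In particular, $R\setminus D(R)$ contains no client, for any $R$. Thus $\eta=1$.

\textit{Step 3: A centre adds little to a body, on average.} Let $g$ be feasible for the program defining $\eta_0$, and put $\mu=g([m])$. Then $0\le g\le\mu$. Fix $i\in[p-1]$ and $\omega\in\Omega$, write $v=v_{i,\omega}$, and define
\[
U(x,a)=\bigcup_{t=0}^{a-1}Q_i(x+tv),\qquad a\in[0:s+1].
\]
We check that these sets belong to $\mc X$. The set $U(x,s)$ is the body of $R(i,x-v,\{\omega\})$, so it lies in $\mc X_0$. The integers $-s,\dots,s$ are distinct modulo $p$, and therefore
\[
U(x,a)=U(x,s)\cap U(x-(s-a)v,s)\quad(a\le s),\qquad U(x,s+1)=U(x,s)\cup U(x+v,s).
\]
In particular, $Q_i(x)=U(x,1)\in\mc X$ for every $i\in[p-1]$.

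We now average in the manner of Han's inequality \cite{Han}. Let $\phi(a)$ be the mean of $g(U(x,a))$ over $x\in\mathbb F_p^3$. For $a\in[s]$, constraint (P1) gives
\[
g(U(x,a))+g(U(x+v,a))\ge g(U(x,a+1))+g(U(x+v,a-1)).
\]
Hence $2\phi(a)\ge\phi(a+1)+\phi(a-1)$. So the increments of $\phi$ are nonincreasing. As $\phi(0)=0$ and $\phi(s+1)\le\mu$, we obtain
\begin{equation}\label{eq:concave}
\phi(s+1)-\phi(s)\le\frac{\mu}{s+1}.
\end{equation}

For $i\in[p-2]$, put $\delta(i,x,\omega)=g(R(i,x,\{\omega\}))-g(B_{i,\omega}(x))$. Observe that
\[
R(i,x,\{\omega\})\subseteq Q_{i+1}(x)\cup U(x,s+1),\qquad Q_i(x)\subseteq Q_{i+1}(x)\cap U(x,s+1),
\]
and that $B_{i,\omega}(x)=U(x+v,s)$. By (P1),
\[
\delta(i,x,\omega)\le\bigl[g(Q_{i+1}(x))-g(Q_i(x))\bigr]+\bigl[g(U(x,s+1))-g(U(x+v,s))\bigr].
\]
Let $\mathbb E$ denote the mean over $i\in[p-2]$ and $x\in\mathbb F_p^3$. For each $x$, the first brackets telescope over $i$ to at most $\mu$. For each $i$, the mean of the second bracket over $x$ is bounded by \eqref{eq:concave}. Since $p\ge5$, every $\omega\in\Omega$ satisfies
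\begin{equation}\label{eq:small}
\mathbb E\,\delta(i,x,\omega)\le\frac{\mu}{p-2}+\frac{\mu}{s+1}\le\frac{4\mu}{p}.
\end{equation}

\textit{Step 4: The nesting inequality.} Fix $i\in[p-2]$ and $x$. Apply (P3) with $V=R(i,x,\Omega)$ and $W=B(i,x,\Omega)$, both of which lie in $\mc X_0$. By Step 2, the family $\mc C$ consists exactly of the clients $R(i,x,T)$ with $T\in\cT$. Their traces on $W$ are the bodies $B(i,x,T)$.

These bodies arise from $\cT$ by replacing the elements $\omega$ with the disjoint nonempty sets $B_{i,\omega}(x)$. If $\omega\in T$, $j\in B_{i,\omega}(x)$ and $T'\subseteq T\setminus\omega$, then $B(i,x,T')\subseteq B(i,x,T)\setminus j$. So every nested collection in $\cT$ gives one of the same length in $\mc C|_W$. It follows that
\begin{equation}\label{eq:copy}
L\le\mu+\sum_{T\in\cT}\bigl(g(R(i,x,T))-g(B(i,x,T))\bigr).
\end{equation}

For each $T\in\cT$, fix some $\omega_T\in T$, independently of $(i,x)$. The sets $R(i,x,\{\omega_T\})$ and $B(i,x,T)$ have union $R(i,x,T)$ and intersection $B_{i,\omega_T}(x)$. By (P1), the term of $T$ in \eqref{eq:copy} is at most $\delta(i,x,\omega_T)$. Averaging \eqref{eq:copy} and using \eqref{eq:small}, we get
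\[
L\le\mu\Bigl(1+\frac{4n_0}{p}\Bigr)\le\mu\Bigl(1+\frac1L\Bigr).
\]
Thus $\mu\ge L^2/(L+1)>L-1$ for every feasible $g$. Therefore $\eta_0\ge L$. \qed

\section{Proofs of Lemma \ref{lem:one} and Corollary \ref{cor:limits}}

Suppose that $\tau_2=1$. By Lemma~\ref{lem:acyclic}, some $D$ admits no $D$-acyclic sequence of length $2$. Let $Z=\{D(R):R\in\cR\}$. If a client $R$ contained some $D(R')\ne D(R)$, then $R,R'$ would be such a sequence. So $Z\cap R=\{D(R)\}$ for all $R$, and (i) implies (ii). Given (ii), the single transmission $\sum_{j\in Z}b_j$ satisfies every client, which gives (iii). Finally, (iii) implies (i) because $1\le\tau_2\le\beta$. This proves Lemma~\ref{lem:one}.

For Corollary~\ref{cor:limits}(a), we use the theorem of Song and Fragouli \cite{SF}: there is an absolute constant $C$ such that every problem with $n\ge2$ clients has a linear scheme of length at most $C\log^2 n$. Hence $\eta_0/\tau_2\le\beta/\tau_2\le C\log^2 n$. Theorem~\ref{thm:gap} gives the matching lower bound.

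For part (b), Lemma~\ref{lem:one} shows that $\gamma(\ch)=1$ exactly when condition (ii) holds. When all request sets have three elements, deciding (ii) is the one-in-three satisfiability problem without negations, which is NP-complete \cite{Sch}. \qed

\end{document}
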